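# On Random Views in Regression Graphics: A Sharp Threshold for Normal Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large a central subspace can be identified from a fixed number of independent, uniformly drawn marginal views, each showing the response against $m$ linear combinations of a standard normal predictor in $\mathbb R^p$. We work at the population level: the distribution in each view is known exactly, and cases are not linked across views. The iterative procedures of Chiaromonte and Cook are guaranteed to succeed when the structural dimension $d$ is less than $m$. We show that, for $d<p$, the true limit is $d<2m$. In that range $d(p-d)+2$ views suffice almost surely, with no consistency assumption. For $2m\le d<p$, no fixed number of views suffices for all regressions, even approximately.

## 1 Introduction

Let $Y$ be a real response and $X$ a predictor vector in $\mathbb R^p$. A subspace $S$ is a *dimension-reduction subspace* (DRS) if $Y$ is independent of $X$ given the orthogonal projection $P_SX$. We assume throughout that $X\sim N(0,I_p)$. There is then a smallest DRS, the *central subspace* $S_{Y|X}$, whose dimension $d_{Y|X}$ is the *structural dimension*.

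Building on Cook and Wetzel (1993) and Cook (1994), Chiaromonte and Cook (1997; see also 2002) proposed to find $S_{Y|X}$ by inspecting a sequence of marginal views $\{Y,P_TX\}$ with $\dim(T)=m$. They left the choice of $T$ open, and mentioned random draws as a possibility. For normal predictors, and under a consistency assumption, they proved that their procedure returns $S_{Y|X}$ when $d_{Y|X}<m$. With 3D plots, where $m=2$, this covers structural dimensions zero and one.

We ask how far this guarantee can be extended by any method of analyzing random views. The answer is $d_{Y|X}<2m$. Thus a fixed number of random 3D plots can identify every central subspace of dimension three. In dimension four, with $p>4$, they may reveal almost nothing about the fourth direction, even to an analyst who is told the other three.

Section 2 describes the information in a view. Section 3 gives a procedure that works below the threshold, and Section 4 gives the lower bounds, which are the main results. Section 5 discusses their scope. Proofs are collected in Section 6.

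## 2 Random views and their content

Fix $1\le m<p$, and write $Q_S=I-P_S$.

**Definition 2.1** *The view at a subspace $T$ is the joint law of $(Y,P_TX)$. Let $T_1,T_2,\dots$ be independent and uniformly distributed $m$-dimensional subspaces, drawn independently of the regression. The record $\mathcal V_N$ consists of $T_1,\dots,T_N$ and the views at these subspaces.*

A procedure may be any measurable, possibly randomized, function of the record. To describe the record, we use a transform similar to those of Zhu and Zeng (2006). For rational $y$, put

$$\psi_y(t)=E\left[1(Y\le y)\,e^{t'X-|t|^2/2}\right],\qquad t\in\mathbb R^p. \tag{1}$$

If $F(y|\cdot)$ is the conditional cdf of $Y$, then $\psi_y(t)=E\,F(y|t+X)$.

**Proposition 2.1** *The functions $\psi_y$ are real analytic. Moreover:*

1. *The view at $T$ and the restrictions of the $\psi_y$ to $T$ determine each other.*
2. *$S$ is a DRS if and only if $\psi_y(t)=\psi_y(P_St)$ for all $y$ and $t$.*

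We therefore identify a view with these restrictions. By part 2, $S_{Y|X}^{\perp}$ consists of the directions along which every $\psi_y$ is constant.

## 3 Identification below the threshold

The marginal procedure of Chiaromonte and Cook extracts from each view its own central subspace, and discards the rest of $T$. Their consistency assumption equates that subspace with $P_TS_{Y|X}$. If $d_{Y|X}\ge m$, then $P_TS_{Y|X}=T$ for almost every $T$. Nothing is discarded, no matter how many random attempts are made.

We can do better by comparing different views.

**Definition 3.1** *A subspace $S$ is compatible with $\mathcal V_N$ if $\psi_y(t)=\psi_y(\tilde t)$ for all $y$ whenever $t,\tilde t\in T_1\cup\dots\cup T_N$ and $P_St=P_S\tilde t$.*

The condition has a graphical meaning. When $|t|\le|\tilde t|$, it says that the 2D plot $\{Y,t'X\}$ becomes the plot $\{Y,\tilde t'X\}$ after independent normal jitter of variance $|\tilde t|^2-|t|^2$ is added horizontally.

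Every DRS is compatible. If $\dim(S)<2m$, any two views supply a pair $t,\tilde t$ to compare, because two $m$-dimensional spaces cannot project into $S$ as a direct sum. This adapts the common-lines idea of electron microscopy (Vainshtein and Goncharov 1986; van Heel 1987; see Panaretos 2009 for the statistical setting). There the directions of the views are unknown, while here the unknown is $S$.

**Proposition 3.1** *Let $1\le d<\min(2m,p)$ and $N\ge d(p-d)+2$. For every regression with standard normal predictor, with probability one, the compatible subspaces of dimension at most $d$ are exactly the DRS's of dimension at most $d$.*

The resulting procedure returns a compatible subspace of least dimension if that dimension is at most $d$, and returns $\mathbb R^p$ otherwise. Almost surely its output is a DRS, and equals $S_{Y|X}$ if $d_{Y|X}\le d$. No condition is placed on the distribution of $Y|X$. For example, when $p\ge4$, $3p-7$ random 3D plots identify any central subspace of dimension at most three.

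## 4 Lower bounds at and above the threshold

It is classical that finitely many projections do not determine a distribution (Hamedani and Tata 1975; Smith, Solmon and Wagner 1977), although they may do so within special families (Fraiman, Moreno and Ransford 2023). The counterexamples are constructed after the directions have been fixed, so they do not bound the performance of a randomized procedure.

Indeed, analyticity implies that one random view almost surely distinguishes any two fixed regressions. This is an instance of the Cramér–Wold theorem of Cuesta-Albertos, Fraiman and Ransford (2007). A lower bound therefore needs uncountably many regressions, with a prior chosen before the views are drawn.

Call a regression *smooth binary* if $Y\in\{0,1\}$ and $\Pr(Y=0|X=t)$ is an even, real analytic function of $t$ with values in $[1/4,3/4]$. Distances between laws are in total variation.

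### 4.1 A fixed number of views

**Proposition 4.1** *Let $p\ge 2m$, let $W$ be a subspace of dimension $2m-1$, and fix $N$ and $\varepsilon>0$. To each subspace $S\supsetneq W$ one can assign a prior $\Pi_S$ on smooth binary regressions with central subspace exactly $S$, so that the laws of $\mathcal V_N$ under any two of these priors are within $\varepsilon$ of each other.*

Under these priors the record says almost nothing about the part of the central subspace outside $W$, beyond its existence. This includes its dimension, which can be anything from one to $p-2m+1$. The error $\operatorname{tr}(Q_{\hat S}P_S)$ used below is the sum of the squared sines of the principal angles between $\hat S$ and $S$.

**Corollary 4.1** *Let $2m\le d<p$. For every $N$, and every procedure returning a $d$-dimensional subspace $\hat S$ from $\mathcal V_N$,*

$$\sup\Pr(\hat S\ne S_{Y|X})=1,\qquad 
\sup E\operatorname{tr}(Q_{\hat S}P_{S_{Y|X}})\ge (d-2m+1)\,\frac{p-d}{p-2m+1}.$$

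*The suprema are over smooth binary regressions of structural dimension $d$.*

The bound does not depend on $N$. It equals the error made by guessing the $d-2m+1$ directions outside $W$ uniformly at random.

The construction has three ingredients. Random variation along $W$ conceals everything except the values of $\psi_0$ on finitely many lines, those over which the projected views meet. The law of these values depends on $S$ essentially through one finite matrix. Finally, that matrix can be made nearly standard Gaussian for every $S$.

### 4.2 Sequential procedures

An analyst might instead draw random views until a reduction can be justified. Say that such a procedure has *level* $\alpha$ if, for every regression, the probability that it stops and returns a subspace that is not a DRS is at most $\alpha$. The procedure of Section 3 has level zero.

**Proposition 4.2** *Let $2m\le\dim(S)<p$ and $\varepsilon>0$. There is a prior on smooth binary regressions with central subspace $S$ under which every sequential procedure of level $\alpha$ has probability at most $\alpha+\varepsilon$ of ever returning a proper subspace of $\mathbb R^p$.*

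Here one prior serves for all procedures, and the number of views is unrestricted. Even a correct guess of $S$ cannot be confirmed.

## 5 Discussion

The lower bounds also cover added-variable plots. In a smooth binary regression $E(YX)=0$, so such a plot is just the marginal view with its response centered. They also hold when each plot is drawn from its own sample, of any size, since those samples can be simulated from the record. They do not concern conditional views, or plots whose cases are linked; enough linked plots reveal $X$ itself.

The way the views are drawn is essential. For $m\ge2$, the deliberately overlapping planes $\operatorname{Span}(v,e_j)$, with $e_1,\dots,e_p$ a basis, reveal the gradients $\nabla\psi_y(v)$. These lie in $S_{Y|X}$ whatever its dimension. Our results thus give a reason to coordinate views when the structural dimension may reach $2m$.

The lower bounds are worst-case statements, and the concealed directions have weak effects. Weakness alone does not explain the failure, because Proposition 3.1 detects arbitrarily weak effects below the threshold. That proposition is an identification result: we claim neither a finite-sample guarantee nor optimality of its number of views. We have not determined the threshold for non-normal predictors.

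## 6 Justifications

### 6.1 Propositions 2.1 and 3.1

**Proof of Proposition 2.1.** On $T$, the function $e^{|t|^2/2}\psi_y(t)$ is the Laplace transform of the measure $\Pr(Y\le y,P_TX\in\cdot)$. It is everywhere finite, so it is analytic and determines the measure. This gives part 1 and, with $T=\mathbb R^p$, analyticity. Independence of $P_SX$ and $Q_SX$ gives

$$E\left[\Pr(Y\le y|P_SX)\,e^{t'X-|t|^2/2}\right]=\psi_y(P_St).$$

Comparison with (1) and uniqueness of Laplace transforms give part 2. □

The next lemma is a version for pairs of the dimension count used by Sontag (2002) and Amir et al. (2023).

**Lemma 6.1** *Let $h_y$ be countably many real analytic functions on $\mathbb R^D\times\mathbb R^a\times\mathbb R^a$, and let $N\ge D+2$. For almost every $(U_1,\dots,U_N)$, each $\theta$ satisfying $h_y(\theta,U_i,U_j)=0$ for all $y$ and all $i\ne j$ also satisfies $h_y(\theta,\cdot,\cdot)\equiv0$ for all $y$.*

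**Proof.** If a nonzero analytic function vanishes at a point, then one of its partial derivatives, possibly of order zero, vanishes there and has nonzero gradient there. Take a solution $(\theta,U_1,\dots,U_N)$ for which the conclusion fails.

Suppose first that some $h_y(\theta,U_i,\cdot)$ is not identically zero. For each $j\ne i$ there is then a derivative $g_j$ of $h_y$ such that $g_j(\theta,U_i,U_j)=0$, with nonzero gradient in $U_j$.

Otherwise, choose $y$ and a rational vector $w$ such that $h_y(\theta,\cdot,w)\not\equiv0$. This function vanishes at every $U_j$. So for each $j$ there is a derivative $g_j$ of $h_y$ such that $g_j(\theta,U_j,w)=0$, with nonzero gradient in $U_j$.

In both cases the solution satisfies at least $D+1$ equations with independent gradients, taken from a countable list. It therefore lies on one of countably many submanifolds of $\mathbb R^{D+aN}$ of dimension less than $aN$. Their projections onto $\mathbb R^{aN}$ are null. □

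**Proof of Proposition 3.1.** Represent $T_i$ as the column space of a standard Gaussian $p\times m$ matrix $U_i$. Up to finitely many permutations of coordinates, each $d$-dimensional subspace is the row space of a matrix $A=[I_d,\theta]$ with $\theta\in\mathbb R^{d(p-d)}$.

Write $d+1=m_1+m_2$ with $1\le m_1,m_2\le m$. Given matrices $U,\tilde U$, let $u_1,\dots,u_{d+1}$ list the first $m_1$ columns of $U$ and then the first $m_2$ columns of $\tilde U$. Let $c_r$ be $(-1)^r$ times the determinant of $(Au_1,\dots,Au_{d+1})$ with column $r$ deleted. Then $\sum_r c_rAu_r=0$. Define

$$t=\sum_{r\le m_1}c_ru_r,\qquad \tilde t=-\sum_{r>m_1}c_ru_r,\qquad h_y(\theta,U,\tilde U)=\psi_y(t)-\psi_y(\tilde t).$$

Since $At=A\tilde t$, compatibility implies $h_y(\theta,U_i,U_j)=0$. By Lemma 6.1, almost surely every compatible $\theta$ has $h_y(\theta,\cdot,\cdot)\equiv0$ for all $y$.

For such a $\theta$, take any $v,w$ with $Av=Aw\ne0$. Set $u_{d+1}=w$, and choose $u_2,\dots,u_d$ so that $Av,Au_2,\dots,Au_d$ are independent. Set $u_1=\lambda v$, with $\lambda$ chosen to make $c_{d+1}=-1$. The linear relation forces $c_1\lambda=1$ and $c_2=\dots=c_d=0$. Thus $t=v$ and $\tilde t=w$, and $\psi_y(v)=\psi_y(w)$. By continuity this also holds when $Av=Aw=0$. The row space of $A$ is therefore a DRS.

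Finally, suppose a compatible $S$ has dimension less than $d$. Every $d$-dimensional subspace containing it is compatible, and so is a DRS. Since $d<p$, their intersection is $S$, which is then a DRS as well. □

### 6.2 Tools for the lower bounds

Fix subspaces $\{0\}\ne W\subsetneq S$. Write $P_St=(x,z)$ in orthonormal coordinates for $W$ and $S\cap W^\perp$. Functions of $(x,z)$ are also regarded as functions of $t$. All entire functions below are real at real arguments, and a *form* is a homogeneous polynomial.

For a subspace $V$, let $\mathcal E(V)$ be the space of even entire functions bounded by $Ce^{C|t|}$, for some $C$, on the complexification of $V$. By Cauchy's estimates, a series $\sum g_n$ of forms of even degrees $n$ belongs to $\mathcal E(V)$ exactly when $\sum n!\,g_n$ is a convergent power series near the origin.

Using multi-indices $\beta$ and independent standard normal variables $\gamma_\beta$, define

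$$\xi(x)=\sum_{|\beta|\text{ even}}(|\beta|!)^{-2/3}\gamma_\beta x^\beta.$$

Since $\sup_{r>0} r^ne^{-r^2/8}\le2^n\sqrt{n!}$, the supremum of $|\xi(x)|e^{-|x|^2/8}$ over complex $x$ has finite expectation. Almost surely this supremum is finite and $\xi\not\equiv0$, as we assume from now on.

For $h=\sum h_\beta x^\beta\in\mathcal E(W)$, the Kullback–Leibler divergence between the laws of $\xi+\sigma h$ and $\xi$ is $\frac12\sigma^2\sum(|\beta|!)^{4/3}h_\beta^2$, and the sum is finite. By Pinsker's inequality,

$$d_{TV}(\xi+\sigma h,\ \xi)\to0\quad\text{as }\sigma\to0. \tag{2}$$

The next lemma turns such functions into regressions.

**Lemma 6.2** *Let $G\not\equiv0$ be even and entire, and suppose that for some $C$ and all complex $x,z$,*

$$|G(x,z)|\le C(1+|z|)^{-1}e^{C(|x|+|\operatorname{Im}z|)}. \tag{3}$$

*For $\sigma\ge0$, put $H=\xi+\sigma G$ and*

$$M(H)=\sup_{x,z\text{ complex}}|H(x,z)|\,e^{-(|x|^2+|\operatorname{Im}z|^2)/8}<\infty.$$

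*If $\eta>0$ and $2^p\eta M(H)\le1/4$, there is a smooth binary regression with*

$$\psi_0(t)=\tfrac12+\eta\,e^{-x'x/4}H(x,z). \tag{4}$$

*Its central subspace is $S$ if $\sigma>0$, and $W$ if $\sigma=0$.*

**Proof.** Let $\phi=e^{-x'x/4}H$. For real $t$ and $v$,

$$|\phi(t+\mathrm iv)|\le M(H)\,e^{-|P_Wt|^2/8}\,e^{3|v|^2/8}. \tag{5}$$

Let $\tilde X$ be an independent copy of $X$, and put $g(t)=E\phi(t+\mathrm i\tilde X)$. By (5), $g$ is analytic and $|g|\le2^pM(H)$ on $\mathbb R^p$. By symmetry it is real and even. The law of $X+\mathrm i\tilde X$ is invariant under multiplication by complex numbers of modulus one. The mean value property therefore gives $Eg(t+X)=\phi(t)$. Setting $\Pr(Y=0|X=t)=\frac12+\eta g(t)$ yields (4).

Suppose $\phi$ is constant along a nonzero $v\in S$. If $P_Wv\ne0$, then (5) forces $H\equiv0$. Letting real $z\to\infty$ in (3) then gives $\xi\equiv0$, a contradiction. If $P_Wv=0$ and $\sigma>0$, then $G$ is constant along $v$, and (3) gives $G\equiv0$, again a contradiction. Proposition 2.1 now identifies the central subspace in both cases. □

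We also need to interpolate on a union of subspaces. We use two standard facts (Zariski and Samuel 1960, Chapters VII and VIII). The convergent real power series form a Noetherian local ring. In such a ring, with maximal ideal $\mathfrak m$, every ideal $J$ equals $\bigcap_n(J+\mathfrak m^n)$.

**Lemma 6.3** *Let $N\ge3$, and let $L_1,\dots,L_N$ be subspaces of $W$, any three of which intersect in $\{0\}$. There is an integer $n_0$ with the following property. Suppose each $g_i\in\mathcal E(L_i)$ has no terms of degree below $n_0$ and vanishes on $L_i\cap L_j$ for all $j\ne i$. Then some $h\in\mathcal E(W)$ restricts to $g_i$ on every $L_i$. If all pairwise intersections are $\{0\}$, one can take $n_0=N-1$.*

**Proof.** By addition, it suffices to extend one function $g=g_i$ so that it vanishes on all the other $L_j$. Work in the polynomial ring of $L_i$, with $j,l$ ranging over indices other than $i$. Let $\mathfrak m$ be the ideal generated by the linear forms, and let $I_j$ be the ideal of $L_i\cap L_j$. Put $I=\bigcap_jI_j$ and $J=\prod_jI_j$.

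The hypothesis gives $I_j+I_l=\mathfrak m$ for $j\ne l$. Hence, with $r=\binom{N-1}2$,

$$\mathfrak m^r=\prod_{j<l}(I_j+I_l)\subseteq\sum_j\prod_{l\ne j}I_l,$$

because each term of the expanded product omits at most one index. It follows that $\mathfrak m^rI\subseteq J$. Since $I$ has finitely many homogeneous generators, there is an $n_0\ge N-1$ such that every form in $I$ of degree at least $n_0$ lies in $J$. If the pairwise intersections are trivial, then $J=\mathfrak m^{N-1}$ and $n_0=N-1$ works.

The ideal $J$ has finitely many generators $q_a=\prod_j\lambda_{aj}$, where $\lambda_{aj}$ is a linear form vanishing on $L_i\cap L_j$. Extend each $\lambda_{aj}$ to a linear form on $W$ vanishing on $L_j$. The resulting products $\tilde q_a$ vanish on every $L_j$.

Let $g^{(n)}$ be the part of $g$ of degree $n$. Each $g^{(n)}$ lies in $J$. By the facts quoted above, the convergent series $\sum n!\,g^{(n)}$ equals $\sum_aq_ab_a$ for some convergent series $b_a$. The required extension is

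$$\sum_{n\ge n_0,\ n\text{ even}}\frac1{n!}\sum_a\tilde q_a(x)\,b_a^{(n-N+1)}(P_{L_i}x).\qquad\square$$

The least $n_0$ supplied by this proof is determined by ranks of matrices, and so is a measurable function of the subspaces.

### 6.3 Proposition 4.1 and Corollary 4.1

**Proof of Proposition 4.1.** We may assume $N\ge3$ and $\varepsilon<1$. We show that the record can be brought within $6\varepsilon$ of a law that does not involve $S$. The result follows on replacing $\varepsilon$ by $\varepsilon/12$.

We will choose constants $R,k,\delta,\sigma,\eta$ in that order. In the coordinates $(x,z)$, the joint law of the $P_ST_i$ depends on $S$ only through its dimension. There are finitely many dimensions, so each constant can be chosen to serve for all $S$.

*Step 1: Crossing vectors.* Let $L_i=P_WT_i$. Almost surely $P_W$ is injective on each $T_i$, so we regard functions on $T_i$ as functions on $L_i$. If $m\ge2$, then almost surely any two of the $L_i$ meet in a line and any three meet in $\{0\}$. If $m=1$, every $L_i$ equals $W$.

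Call $t\in T_i$ a *crossing vector* if $|P_Wt|=1$ and $P_Wt\in L_j$ for some $j\ne i$. Up to sign there are $K$ crossing vectors, where $K=N(N-1)$ if $m\ge2$ and $K=N$ if $m=1$. List them as $t_1,\dots,t_K$, fixing the order and signs by a measurable rule based on the $L_i$. Write $P_St_c=(u_c,z_c)$.

These $K$ points are almost surely distinct, even up to sign. Within one view, the $u_c$ lie on different lines. For different views, $P_ST_i\cap P_ST_j=\{0\}$, because $\dim(S)\ge2m$.

Choose $R\ge2N$ so large that the following event $\mathcal A$ has probability at least $1-\varepsilon$:

- $|z_c|\le R$ for all $c$;
- $|(u_b,z_b)\pm(u_c,z_c)|\ge1/R$ for all $b\ne c$ and both signs;
- if $m\ge2$, Lemma 6.3 applies with $n_0\le R$.

*Step 2: A random form with nearly independent values.* Let $B=\{(u,z):|u|=1,\ |z|\le R\}$. A partition of unity on the compact quotient $B/\pm$ gives finitely many even continuous functions $\rho_\nu$, with $\sum\rho_\nu^2=1$, whose supports have diameter less than $1/R$ in the quotient. Combine them with independent standard normal coefficients. For any views in $\mathcal A$, the values of this combination at the points $(u_c,z_c)$ are independent standard normal.

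Approximate each $\rho_\nu$ uniformly on $B$ by an even polynomial. Multiplying its terms by powers of $x'x$ leaves its values on $B$ unchanged. We can thus make all these polynomials homogeneous of one even degree $k\ge R$.

We obtain a Gaussian form $f(x,z)$ of degree $k$, independent of the views. Its covariance matrix at the $K$ points is as close to $I_K$ as we wish, uniformly on $\mathcal A$. Let $f_1,\dots,f_K$ be independent copies, and put

$$\Phi=\big(f_l(u_c,z_c)\big)_{c,l\le K}.$$

Take the approximation so close that, given any views in $\mathcal A$, the law of $\Phi$ has a density and is within $\varepsilon$ of that of a standard Gaussian matrix $\Phi^\circ$. In particular, $\Phi$ is almost surely invertible on $\mathcal A$.

*Step 3: The function $G$.* Let $\chi(z)=\prod_r(\sin z^{(r)}/z^{(r)})^{k+1}$, the product being over the coordinates of $z$. Let $\zeta_0,\zeta_2,\dots$ be standard normal vectors in $\mathbb R^K$. Take these vectors, the $f_l$, $\xi$ and the $T_i$ to be mutually independent. For $0<\delta\le1$, define

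$$G(x,z)=\sum_{n\text{ even}}\frac{(x'x)^{n/2}}{n!}\,\chi(\delta2^{-n}z)\sum_{l=1}^K\zeta_{nl}f_l(x,z). \tag{6}$$

For complex $w$ we have $|\sin w/w|\le2e^{|\operatorname{Im}w|}/(1+|w|)$. Hence

$$|\chi(\delta2^{-n}z)|\le C(2^n/\delta)^{k+1}(1+|z|)^{-k-1}e^{C|\operatorname{Im}z|}.$$

Almost surely, for a finite random $C$, we also have $|\zeta_n|\le C2^n$ and $|f_l|\le C(1+|x|)^k(1+|z|)^k$. Summing over $n$ shows that $G$ is entire and satisfies (3). It is even and has no terms of degree below $k$. Its term of degree $k$ is $\sum_l\zeta_{0l}f_l$, which is almost surely nonzero.

*Step 4: The values on the crossing lines.* Put $\Gamma(s)=(G(su_c,sz_c))_{c\le K}$. Condition on views in $\mathcal A$ and on the $f_l$. Each function $s\mapsto\chi(sz_c)$ is the characteristic function of a bounded symmetric variable. Therefore

$$\operatorname{diag}\big(\chi(sz_c)\big)=\sum_{r\text{ even}}D_r\frac{s^r}{r!},\qquad D_0=I_K,\quad\|D_r\|\le C^r.$$

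Collecting powers of $s$ in (6), with all indices even, gives

$$\Gamma(s)=s^k\sum_n\frac{s^n}{n!}\,\Phi(\zeta_n+\mu_n),\qquad
\mu_n=\sum_{j<n}\binom nj(\delta2^{-j})^{n-j}\,\Phi^{-1}D_{n-j}\Phi\,\zeta_j.$$

The map from $(\zeta_n)$ to $(\zeta_n+\mu_n)$ is triangular with identity diagonal. Given the earlier outputs, $\zeta_n+\mu_n$ is thus normal with mean $\mu_n$ and covariance $I_K$. By the chain rule, the Kullback–Leibler divergence of the output law from the input law is $\frac12\sum_nE|\mu_n|^2$.

For $C\delta\le1/2$, and a constant $C'$ depending on $\Phi$,

$$\sum_n(E|\mu_n|^2)^{1/2}\le C'\sum_{j\ge0}\sum_{r\ge1}\binom{j+r}j(C\delta2^{-j})^r
=C'\sum_{j\ge0}\left\{(1-C\delta2^{-j})^{-j-1}-1\right\}.$$

The term in braces is at most $4C\delta(j+1)2^{-j}$. So the divergence tends to zero with $\delta$. By Pinsker's inequality and dominated convergence, we can fix $\delta$ so that the conditional total variation distance, integrated over $\mathcal A$, is at most $\varepsilon$.

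Now replace $\Phi$ by an independent $\Phi^\circ$ as in Step 2, and allow for the complement of $\mathcal A$. The law of $(T_1,\dots,T_N,\Gamma)$ is within $3\varepsilon$ of that of $(T_1,\dots,T_N,\Gamma^\circ)$, where

$$\Gamma^\circ(s)=s^k\sum_{n\text{ even}}\frac{s^n}{n!}\,\Phi^\circ\zeta_n.$$

The latter law does not involve $S$.

*Step 5: The values off the crossing lines.* Let $G_i$ be the restriction of $G$ to $T_i$, regarded as a function of $x\in L_i$. With $b,c$ ranging over the crossing vectors in $T_i$, define

$$G_i^*(x)=\sum_c\Gamma_c(u_c'x)\prod_{b\ne c}\frac{x'x-(u_b'x)^2}{\{1-(u_b'u_c)^2\}(u_c'x)^2}. \tag{7}$$

Since $\Gamma_c$ vanishes to order at least $k\ge2N$ at zero, the powers of $u_c'x$ in the denominator cancel. Thus $G_i^*\in\mathcal E(L_i)$, and it has no terms of degree below $k$. Also $G_i^*(su_c)=\Gamma_c(s)$. Hence $G_i-G_i^*$ vanishes on $L_i\cap L_j$ for all $j\ne i$.

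On $\mathcal A$, Lemma 6.3 gives $h\in\mathcal E(W)$ that equals $G_i-G_i^*$ on every $L_i$. When $m=1$ these differences are zero, and we take $h=0$. For $H=\xi+\sigma G$, it follows that

$$H|_{T_i}=(\xi+\sigma h)|_{L_i}+\sigma G_i^*,\qquad i=1,\dots,N.$$

The function $h$ does not depend on $\xi$. Condition on everything except $\xi$, apply (2), and use dominated convergence. For small enough $\sigma>0$, the law of $(T_i,H|_{T_i})_{i\le N}$ is within $2\varepsilon$ of that of

$$\big(T_i,\ \xi|_{L_i}+\sigma G_i^*\big)_{i\le N}. \tag{8}$$

By (7), this array is computed from the $T_i$, $\Gamma$ and $\xi$ by a rule that does not involve $S$. Replacing $\Gamma$ by $\Gamma^\circ$ costs at most $3\varepsilon$, and yields a law that does not involve $S$.

*Step 6: The prior.* Choose $\eta>0$ so that $\Pr\{2^p\eta M(H)\le1/4\}\ge1-\varepsilon$. This event does not involve the views. Condition on it, and let $\Pi_S$ be the law of the regression given by Lemma 6.2. Its central subspace is $S$.

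Conditioning changes the law of $H$ by at most $\varepsilon$. By (4), the record is a function of $(T_i,H|_{T_i})_{i\le N}$, and this function is the same for all $S$. The total error is at most $6\varepsilon$. □

**Proof of Corollary 4.1.** Put $q=d-2m+1$ and $r=p-2m+1$. By Proposition 4.1, the risk under any $\Pi_S$ differs by at most $d\varepsilon$ from the risk computed under one fixed law of the record. Under that law, average over $S=W\oplus V$, where $V$ is a uniform $q$-dimensional subspace of $W^\perp$, independent of $\hat S$.

Since $0<q<r$, we have $\Pr(\hat S=S)=0$. Moreover, with $\tau=\operatorname{tr}(P_{\hat S}P_W)\le2m-1$,

$$E\{\operatorname{tr}(P_{\hat S}P_S)\mid\hat S\}=\tau+(d-\tau)\frac qr\le2m-1+\frac{q^2}r.$$

The expected error is therefore at least $q-q^2/r=q(p-d)/r$. Let $\varepsilon\to0$. □

### 6.4 Proposition 4.2

**Proof.** We may assume $\varepsilon<1$. Apply Section 6.2 with the pair $(S,\mathbb R^p)$ in place of $(W,S)$. Thus $x$ ranges over $S$ and $z$ over $S^\perp$. Choose $\eta$ so that the event $\mathcal B=\{2^p\eta M(\xi)\le1/8\}$ has probability at least $1-\varepsilon$. Let $\Pi$ be the prior obtained from (4) with $H=\xi$, conditioned on $\mathcal B$. By Lemma 6.2, its central subspace is $S$.

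Take a procedure of level $\alpha$, and let $\pi$ be its probability under $\Pi$ of ever returning a proper subspace. Choose $N\ge3$ so that it does so within $N$ views with probability at least $\pi-\varepsilon$. The function

$$G(x,z)=(x'x)^N\prod_r\frac{\sin z^{(r)}}{z^{(r)}}$$

satisfies (3). For all sufficiently small $\sigma>0$, taking $H=\xi+\sigma G$ and conditioning on $\mathcal B$ defines a prior $\Pi_\sigma$ on regressions with central subspace $\mathbb R^p$. Under $\Pi_\sigma$, the procedure returns a proper subspace with probability at most $\alpha$.

Since $\dim(S)\ge2m$, almost surely $P_S$ is injective on each $T_i$ and the spaces $P_ST_i$ have trivial pairwise intersections. Lemma 6.3 gives $h\in\mathcal E(S)$, depending on the $T_i$ but not on $\xi$, such that $G=h\circ P_S$ on $T_1\cup\dots\cup T_N$.

By (2) and dominated convergence, the distance between the laws of $(T_i,(\xi+\sigma G)|_{T_i})_{i\le N}$ and $(T_i,\xi|_{T_i})_{i\le N}$ tends to zero with $\sigma$. Conditioning on $\mathcal B$ changes each law by at most $\varepsilon$. Hence $\pi-\varepsilon\le\alpha+2\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof. □
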